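\documentclass[11pt]{article}

\usepackage[a4paper,margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,mathrsfs}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\eps}{\epsilon}
\newcommand{\cA}{\mathcal A}
\newcommand{\cE}{\mathcal E}
\newcommand{\cH}{\mathcal H}
\newcommand{\cN}{\mathcal N}
\newcommand{\cT}{\mathcal T}
\newcommand{\cW}{\mathcal W}
\newcommand{\sK}{\mathscr K}
\newcommand{\sL}{\mathscr L}
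\newcommand{\ha}{\widehat\alpha}
\newcommand{\bE}{\mathbf E}
\newcommand{\bF}{\mathbf F}
\newcommand{\bM}{\mathbf M}
\newcommand{\bN}{\mathbf N}
\newcommand{\bR}{\mathbf R}
\newcommand{\bw}{\mathbf w}
\newcommand{\bL}{\boldsymbol\Lambda}
\newcommand{\sr}{\mathsf r}
\newcommand{\sm}{\mathsf m}
\newcommand{\den}{\mathsf p}
\newcommand{\Rem}{\mathrm{Rem}}
\newcommand{\spec}{\operatorname{spec}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{A Spectral Threshold for the Convergence of Markov Equilibria\\
in Diffusion Games with Controlled Volatility}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Continuous-time equilibria of dynamic games, including the intrapersonal games of time-inconsistent control, are meant to describe play with short periods. We study when they do, for $n$ players who control the drift and volatility of a smooth uniformly elliptic diffusion and whose criteria are smooth functions of expectations. To a smooth interior equilibrium with a strongly monotone Hamiltonian game we attach an index $\varrho_*$, computed from the eigenvalues of an $n\times n$ feedback matrix. If $\varrho_*<1$, the sample-and-hold game with small mesh $h$ has a unique pure Markov subgame-perfect equilibrium, which converges at rate $h$. If $\varrho_*>1$, suitable smooth $O(h)$ changes of the running reward destroy uniform convergence of the policies, and for running rewards outside a meagre set no change is needed. The index vanishes for a single player. For several players, the condition $\varrho_*<1$ is strictly stronger than parabolicity of the equilibrium system. We exhibit time-consistent two-player games with analytic data and a parabolic continuous equilibrium whose unique discrete equilibria stay away from it on every fine grid. In this family the threshold for the interaction parameter is $\min_{s>0}(e^s+1)/s=3.591\ldots$
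\end{abstract}

\section{Introduction}

\subsection{Motivation and the short-period limit}

A dynamic game with finitely many dates is solved by backward induction. Its continuous-time counterpart is solved through a system of HJB equations, on the understanding that this system describes the game when periods are short. For time-inconsistent preferences, even the definition of equilibrium comes from a formal limit of games between successive selves \cite{BM,BKM}. Bj\"ork, Khapko and Murgoci (BKM) left the validity of this limit open. Desmettre \cite{D} recently proved it, with a first-order rate, near a smooth interior equilibrium of a uniformly elliptic and strongly concave single-agent problem.

His proof rests on an algebraic observation. When volatility is controlled, an error in the continuation values changes the action through its second derivatives, and the action changes the continuation values in turn. For one agent, the first-order condition makes this feedback nilpotent. With several players, the first-order conditions say nothing about the effect of one player's action on the payoff of another, and the feedback can have nonzero eigenvalues. One might expect convergence to survive as long as the continuous system is parabolic. We show that it does not, and we identify the condition that takes the place of parabolicity.

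The mechanism is visible with frozen coefficients. Let $c$ be the diffusion matrix, $h$ the period and $\xi$ a spatial frequency, and put $s=\frac h2\xi^\top c\,\xi$. Over one period, a mode with normalized feedback eigenvalue $\mu$ is multiplied by
\[
 e^{-s}e^{s\mu}\quad\text{in continuous time},\qquad
 e^{-s}(1+s\mu)\quad\text{in the discrete game}.
\]
The first factor is damping when $\operatorname{Re}\mu<1$. The second requires $|1+s\mu|<e^s$. Since $s$ ranges over all of $(0,\infty)$ for every $h$, shortening the period cannot remove a violation of this inequality. It only moves the unstable modes to shorter wavelengths, of order $\sqrt h$.

\subsection{Relation to the literature and contributions}

For a single time-inconsistent agent, discrete-to-continuous limits were obtained by Czichowsky \cite{Cz} for mean--variance portfolios, by Yong \cite{Y} for partition games with uncontrolled volatility, and by Huang--Zhou \cite{HZ} for finite-state chains. Dong, Wang and Zhou \cite{DWZ} recently quantified the equilibrium defect in the last setting. The closest work is \cite{D}. On the continuous side, L\"u, Ma and Wang \cite{LMW} prove global well-posedness for one agent with initial-time-dependent costs and controlled volatility, and Possama\"i--Rossato \cite{PR} study time-inconsistent games with several players.

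For time-consistent games, Fleming--Souganidis \cite{FS} treat the zero-sum case by time discretization and viscosity methods. The classical nonzero-sum theory \cite{Fr,BF} and Kushner's approximation theorem \cite{Ku} concern control of the drift. It is known that exact equilibria of a limit game may be limits only of approximate equilibria \cite{FL}, and that the Nash system of a deterministic differential game can be ill posed \cite{BS}. Here we ask which smooth equilibria of a nondegenerate game are limits of \emph{exact} discrete equilibria.

We work with smooth uniformly elliptic data and a given smooth interior equilibrium whose Hamiltonian game is strongly monotone. There are three results.
\begin{enumerate}[label=(\arabic*)]
\item Theorem~\ref{thm:conv} gives existence, uniqueness and first-order convergence of the discrete equilibria when $\varrho_*<1$. The single-agent BKM problem has $\varrho_*=0$, so the theorem of \cite{D} is recovered for $C^\infty$ data. That paper needs only finitely many derivatives.
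\item Theorem~\ref{thm:div} is a converse for $\varrho_*>1$. Uniform convergence of policies fails after suitable $O(h)$ changes of the running reward, and it fails without any change for generic running rewards.
\item Theorem~\ref{thm:tug} follows an explicit parabolic game through the nonlinear regime. Above the threshold, the discrete equilibrium actions have size of order one and nearly reverse sign from each date to the next, on all but a vanishing part of the horizon.
\end{enumerate}
The critical case $\varrho_*=1$ is not decided here.

The linearization of the equilibrium step and its nilpotence for one agent are due to \cite{D}. Our stability proof is a discrete parametrix construction in the tradition of John \cite{J} and Widlund \cite{Wi}. Correctors turn it into nonlinear convergence, following Strang \cite{St}. The passage from linear to nonlinear instability adapts the argument of \cite[Section~5.1]{He}. The energy in Section~\ref{sec:tug} is related to Lyapunov functions for synchronously updated networks \cite{MW}.

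\section{Continuous and discrete games}

Throughout, $C_b^\infty$ denotes smooth functions that are bounded together with each derivative. We write $\norm\cdot_r$ for the $C_b^r$ norm in the state variable, so that $\norm\cdot_0$ is the supremum norm.

\subsection{The continuous game}

Fix $0<T<\infty$. Player $k\in\{1,\dots,n\}$ chooses $a_k\in A_k\subset\R^{m_k}$. The profile $a\in A=\prod_kA_k\subset\R^m$ drives the state
\[
 \dd X_s=b(s,X_s,a)\dd s+\sigma(s,X_s,a)\dd W_s\quad\text{in }\R^d,
 \qquad c:=\sigma\sigma^\top .
\]
Let $E$ be a real Banach space and $B=(B_1,\dots,B_d)$ a commuting family of bounded operators on $E$. Given $E$-valued rewards $\ell$ and $u_T$ and functions $G^k:[0,T]\times\R^d\times E\to\R$, player $k$ at $(t,x)$ assigns to a Markov profile $\alpha$ the payoff $G^k(t,x,U^\alpha(t,x))$, where
\[
 U^\alpha(t,x)=\E_{t,x}\Big[\int_t^Te^{(X_s-x)\cdot B}\ell(s,X_s,\alpha(s,X_s))\dd s
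 +e^{(X_T-x)\cdot B}u_T(X_T)\Big].
\]
The operators $B$ let us represent polynomial and exponential payoffs by bounded functions.

\begin{example}[Criteria covered]\label{ex:criteria}
\leavevmode
\begin{enumerate}[label=(\alph*)]
\item Ordinary time-consistent games have $E=\R^n$, $B=0$ and $G^k(t,x,u)=u_k$.
\item Consider the BKM criterion $\E_{t,x}[F(x,X_T)]+G(x,\E_{t,x}[X_T])$ of \cite{D}. Let $E_0$ be the space of functions on $\R^d$ with finite norm $\sup_r\norm\phi_r/M_r$, and let $E=E_0\times\R^d\times\R$. Take $\ell=0$, $u_T(z)=(F(\cdot,z),0,1)$ and
\[
 e^{z\cdot B}(\phi,y,\tau)=(\phi,y+\tau z,\tau),\qquad
 G^1(t,x,(\phi,y,\tau))=\phi(x)+G(x,x+y).
\]
If the equilibrium continuation $f(t,z;y)=\E_{t,z}[F(y,X_T)]$ is $C_b^\infty$, the choice $M_r=1+\norm f_{C_b^{2r}}$ makes it a $C_b^\infty$ map into $E_0$. Smooth non-exponential discounting is handled in the same way, with functions of the evaluation date.
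\item For the expected certainty equivalents of \cite{DS}, let $x$ be log-wealth and let the risk aversion $\gamma$ have a law $\mathsf Q$ with compact support $\mathcal I\subset(0,\infty)\setminus\{1\}$. Take $E=C(\mathcal I)$, $\ell=0$, $u_T=1$ and $G^1=\int u(\gamma)^{1/(1-\gamma)}\mathsf Q(\mathrm d\gamma)$, with $B$ multiplication by $1-\gamma$. This is the criterion divided by current wealth.
\end{enumerate}
\end{example}

\subsection{Standing assumptions}

\begin{assumption}[H1: action sets]
Each $A_k$ is compact and convex and has nonempty interior.
\end{assumption}

\begin{assumption}[H2: dynamics]
For some open neighborhood $A^\sharp$ of $A$, the coefficients $b,\sigma$ are $C_b^\infty$ on $\R\times\R^d\times A^\sharp$, and $c\ge\lambda_cI$ there for some $\lambda_c>0$.
\end{assumption}

\begin{assumption}[H3: rewards]
We have $u_T\in C_b^\infty(\R^d;E)$, and $\ell$ belongs to the Fr\'echet space $\sL:=C_b^\infty([0,T]\times\R^d\times A;E)$.
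\end{assumption}

Put $\nabla=D_x+B$ and $L^a=b\cdot\nabla+\frac12\sum_{p,q}c_{pq}\nabla_p\nabla_q$. For a smooth function $U:[0,T]\times\R^d\to E$, define
\begin{equation}\label{eq:ham}
\begin{aligned}
 \cH(t,x,a)&=\partial_tU+L^aU+\ell(t,x,a),&
 \bw^k(t,x)&=D_uG^k(t,x,U(t,x)),\\
 H^k&=\bw^k\cH,&
 \Gamma&=(D_{a_k}H^k)_{k=1}^n\in\R^m.
\end{aligned}
\end{equation}

\begin{definition}[Regular equilibrium]\label{def:regular}
A pair $(U,\ha)$ of $C_b^\infty$ functions on $[0,T]\times\R^d$, with values in $E$ and $A$, is a \emph{regular equilibrium} if there are $\eta,\lambda_H>0$ such that:
\begin{enumerate}[label=(R\arabic*)]
\item $\operatorname{dist}(\ha,\partial A)\ge\eta$, and each $G^k$ is $C_b^\infty$ on $\{|u-U(t,x)|<\eta\}$;
\item $U(T)=u_T$, $\cH(t,x,\ha(t,x))=0$ and $\Gamma(t,x,\ha(t,x))=0$;
\item $-v^\top D_a\Gamma(t,x,a)v\ge\lambda_H|v|^2$ for all $(t,x,a)$ and $v\in\R^m$.
\end{enumerate}
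\end{definition}

Condition (R3) is a uniform version of Rosen's condition \cite{Ro}, and for $n=1$ it is strong concavity. By Dynkin's formula, a deviation of player $k$ to $a_k$ on $[t,t+\tau)$ changes her payoff by $\tau H^k(t,x,(a_k,\ha_{-k}))+o(\tau)\le o(\tau)$. This is the weak equilibrium property of \cite{BKM}. In Example~\ref{ex:criteria}(a), (R2) is the usual Nash system and $\ha$ is a feedback Nash equilibrium.

\subsection{The sample-and-hold game}

Let $h=T/N\le1$ and $t_i=ih$. At each date the players move simultaneously, and their actions are held until the next date. For the diffusion with constant action $a$, set
\[
 P^a_{t,h}u(x)=\E_{t,x}\big[e^{(X_{t+h}-x)\cdot B}u(X_{t+h})\big].
\]
The reward for one period is $h\ell^h(t_i,x,a)$. A family $(\ell^h)\subset\sL$ is \emph{admissible} if $\ell^h-\ell$ and each of its derivatives are uniformly $O(h)$. Examples are $\ell^h=\ell$ and the exact expected average of the running reward over a period. Write
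\[
 \Phi_i(x,a;u)=P^a_{t_i,h}u(x)+h\ell^h(t_i,x,a).
\]

\begin{definition}[Grid equilibrium]
Borel maps $\alpha_i^h:\R^d\to A$, $0\le i<N$, form a \emph{grid equilibrium} if, with
\[
 U_N^h=u_T,\qquad U_i^h(x)=\Phi_i(x,\alpha_i^h(x);U_{i+1}^h),
\]
each $\alpha_i^h(x)$ is a Nash equilibrium of the stage game with payoffs $a\mapsto G^k(t_i,x,\Phi_i(x,a;U^h_{i+1}))$.
\end{definition}

These are the pure Markov subgame-perfect equilibria when each player is represented by one self per date.

\subsection{The feedback index}

Fix a regular equilibrium and evaluate at $a=\ha(t,x)$. Let $\bR=D_a\cH:\R^m\to E$, $\bM=-D_a\Gamma$ and $\bw=(\bw^k)_k:E\to\R^n$. For $\xi\ne0$, define $\bL:\R^n\to\R^m$ by
\[
 (\bL y)_k=y_k\,D_{a_k}\log(\xi^\top c\,\xi).
\]
The \emph{feedback matrix} is
\begin{equation}\label{eq:F}
 \bF(t,x,\xi)=-\bw\bR\,\bM^{-1}\bL\in\R^{n\times n}.
\end{equation}
It is bounded and homogeneous of degree zero in $\xi$. The $k$th row of $\bw\bR$ is $D_aH^k$. Its own-action block vanishes by (R2), so $\bw\bR$ records the marginal externalities between players. Define
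\begin{equation}\label{eq:index}
 \varrho(\mu)=\sup_{s>0}\frac{\log|1+s\mu|}{s}\quad(\mu\in\mathbb C),\qquad
 \varrho_*=\sup_{t,x,\,\xi\ne0}\ \max_{\mu\in\spec\bF(t,x,\xi)}\varrho(\mu).
\end{equation}
The function $\varrho$ is positively homogeneous, and $\max\{0,\operatorname{Re}\mu\}\le\varrho(\mu)\le|\mu|$. For $\kappa\ge0$,
\begin{equation}\label{eq:kappa}
 \varrho(\kappa)=\kappa,\qquad \varrho(-\kappa)=\kappa/\kappa_*,\qquad
 \kappa_*:=\min_{s>0}\frac{e^s+1}{s}=3.591\ldots
\end{equation}
Indeed, $\varrho(-\kappa)\le1$ holds exactly when $\kappa s-1\le e^s$ for all $s>0$.

We call the equilibrium \emph{parabolic} if the supremum of the real parts of all eigenvalues of $\bF$ is less than one. This is Petrovskii's condition for the linearization of (R2), whose principal symbol is $\frac12\xi^\top c\,\xi\,(I+\bR\bM^{-1}\bL\bw)$.

\subsection{Main theorems}

\begin{theorem}[Convergence below the threshold]\label{thm:conv}
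Assume H1--H3. Let $(U,\ha)$ be a regular equilibrium with $\varrho_*<1$, and let $(\ell^h)$ be admissible. For all small $h$ there is exactly one grid equilibrium, and
\[
 \max_{i\le N}\norm{U_i^h-U(t_i)}_4+\max_{i<N}\norm{\alpha_i^h-\ha(t_i)}_0\le Ch
\]
with $C$ independent of $h$. In particular, all payoffs converge uniformly at rate $h$.
\end{theorem}

\begin{corollary}[Games with vanishing feedback]
Under H1--H3, the conclusion of Theorem~\ref{thm:conv} holds at every regular equilibrium in each of the following cases: $n=1$; $G^1=\dots=G^n$; $n=2$ and $G^2=-G^1$; $c$ does not depend on $a$.
\end{corollary}

\begin{proof}
In the first three cases $D_{a_j}H^k=\pm D_{a_j}H^j=0$ at $\ha$, so $\bw\bR=0$. In the last case $\bL=0$.
\end{proof}

We say that a grid game \emph{oscillates by more than $\delta$} if there are dates $i<j<N$ with $t_j-t_i\le\sqrt h$ such that backward induction has exactly one solution on the dates $i,\dots,N-1$, and this solution satisfies $\norm{\alpha_i^h-\alpha_j^h}_0>\delta$. If this happens for a fixed $\delta>0$ and infinitely many $N$, no family of grid equilibria can converge uniformly, as $N\to\infty$, to a uniformly continuous policy.

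\begin{theorem}[Divergence above the threshold]\label{thm:div}
Assume H1--H3.
\begin{enumerate}[label=\textup{(\roman*)}]
\item Suppose there is a regular equilibrium with $\varrho_*>1$. Then there are $\delta>0$ and an admissible family $(\ell^h)$ for which the grid game oscillates by more than $\delta$ for all small $h$.
\item Fix all data except $\ell$, and take $\ell^h=\ell$. There is a dense $G_\delta$ set $\mathscr G\subset\sL$ with the following property. If $\ell\in\mathscr G$ has a regular equilibrium with $\varrho_*>1$, then for some $\delta>0$ the grid game oscillates by more than $\delta$ for infinitely many $N$.
\end{enumerate}
\end{theorem}

\begin{remark}[Reading the two theorems together]
Suppose $\varrho_*\ne1$. Then $\ha$ is the uniform limit of grid equilibria for every admissible family if and only if $\varrho_*<1$. For $\ell\in\mathscr G$, the same equivalence holds for the single family $\ell^h=\ell$. The criterion is computed from the continuous solution alone. Neither theorem asserts that such a solution exists.
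\end{remark}

\begin{example}[Investment with relative performance concerns]
Two investors trade independent stocks, as in \cite{ET,LZ}. Their wealths satisfy $\dd X^k=a_k(b_k\dd s+\dd W^k)$, where $b_k>0$ and $A_k=[b_k/2,2b_k]$. Investor 1 maximizes $-\E\exp(-X_T^1+\theta X_T^2)$ with $\theta\in[0,1]$, and investor 2 has the symmetric criterion. Up to positive factors, these criteria correspond to $E=\R^2$, $G^k=u_k$, $\ell=0$, $u_T=(-1,-1)$ and $e^{z\cdot B}=\operatorname{diag}(e^{-z_1+\theta z_2},e^{-z_2+\theta z_1})$.

The constant profile $\ha=(b_1,b_2)$ gives a regular equilibrium. Here $U=U(t)$ has negative components and
\[
 H^1=\partial_tU^1+|U^1|\big(b_1a_1-\theta b_2a_2-\tfrac12a_1^2-\tfrac12\theta^2a_2^2\big).
\]
Put $p_k=b_k^2\xi_k^2/(b_1^2\xi_1^2+b_2^2\xi_2^2)$. The matrix $\bF$ has zero diagonal, $\bF_{12}=2\theta(1+\theta)p_2U^1/U^2$, and the symmetric formula holds for $\bF_{21}$. Its eigenvalues are $\pm2\theta(1+\theta)\sqrt{p_1p_2}$, so $\varrho_*=\theta(1+\theta)$. Theorem~\ref{thm:conv} therefore applies for $\theta<(\sqrt5-1)/2$, and Theorem~\ref{thm:div}(i) applies for $\theta>(\sqrt5-1)/2$. When $\ell^h=0$, the constant profile solves every grid game, so the exceptional set in Theorem~\ref{thm:div}(ii) cannot be dispensed with.
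\end{example}

In that example, the threshold coincides with the loss of parabolicity. The next game is always parabolic. Take $d=1$, $n=2$ and $A_1=A_2=[-1,1]$ in Example~\ref{ex:criteria}(a). For $\kappa>0$ and a smooth $2\pi$-periodic function $f$, let
\begin{equation}\label{eq:tug}
\begin{gathered}
 \dd X_s=\sqrt{2\gamma(a)}\dd W_s,\qquad \gamma(a)=1+\tfrac14(a_1+a_2),\\
 g^1(a_1,a_2)=g^2(a_2,a_1)=-\kappa a_2-\tfrac18(a_1^2-a_2^2)-\tfrac{\kappa^2}2(a_1+a_2)^2,\\
 \ell^h=\ell=(g^1-\gamma f'',\ g^2+\gamma f''),\qquad u_T=(f,-f).
\end{gathered}
\end{equation}
Below, $L^2$ refers to normalized Lebesgue measure on a period.

\begin{theorem}[Persistent oscillation in a parabolic game]\label{thm:tug}
Consider the game \eqref{eq:tug}.
\begin{enumerate}[label=\textup{(\roman*)}]
\item Its only regular equilibrium is $U=(f,-f)$, $\ha=0$, and this equilibrium is parabolic. For all small $h$ there is exactly one grid equilibrium, which has the form $\alpha_i^h=(a_i^h,-a_i^h)$.
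\item If $\kappa<\kappa_*$, then $\max_i\norm{a_i^h}_0=O(h)$ for every $f$.
\item If $\kappa>\kappa_*$, there are a real-analytic $f$ and constants $c_1,C>0$ such that, for all small $h$,
\begin{gather*}
 \norm{a_i^h}_{L^2}\ge c_1\quad\text{whenever }t_i\le T-C\sqrt h,\qquad
 \sum_{i=0}^{N-2}\norm{a_i^h+a_{i+1}^h}_{L^2}^2\le C,\\
 \inf_x\ \E_{0,x}\sum_{i<N}h\,a_i^h(X_{t_i})^2\ge c_1 .
\end{gather*}
\end{enumerate}
\end{theorem}

\begin{remark}[A gap in payoffs]
In case (iii), add a third player with running reward $-a_1^2-a_3^2$, whose action $a_3\in[-1,1]$ affects nothing else. Her payoff is $0$ in the continuous equilibrium. At time zero it is at most $-c_1$ in the unique equilibrium of every fine grid game. Thus equilibrium payoffs can fail to approach the continuous payoffs along every subsequence. We do not claim such a gap for the first two players.
\end{remark}

\section{Stage games and their linearization}

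This section describes one backward step near a regular equilibrium. Here and in Sections~\ref{sec:growth}--\ref{sec:div}, constants may depend on the equilibrium and on the admissible family, but not on $h$ or the date. We put $\eps=\sqrt h$ and $\bar U_i=U(t_i)$.

\subsection{Transition kernels and consistency}

\begin{lemma}[Rescaled density]\label{lem:density}
For a constant action and $0<\eps\le1$, the increment $(X_{t+\eps^2}-x)/\eps$ has a density $\den(\eps,t,x,a;z)$. It is smooth in all variables up to $\eps=0$, where it equals the centered Gaussian density $\den_0$ with covariance $c(t,x,a)$. For every $M$, the density and each of its derivatives are uniformly $O(e^{-M|z|})$.
\end{lemma}

This standard fact is proved in Appendix~\ref{app:density}. It gives
\begin{equation}\label{eq:Pkernel}
 P_{t,h}^au(x)=\int\den(\eps,t,x,a;z)\,e^{\eps z\cdot B}u(x+\eps z)\dd z .
\end{equation}

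\begin{lemma}[Control sensitivities]
For integers $j,r,q\ge0$, uniformly in $t$ and $a$,
\begin{align}
 \norm{D_a^jP^a_{t,h}u}_{r+q}&\le Ch^{-q/2}\norm u_r,\label{eq:smooth}\\
 \norm{D_a^jP^a_{t,h}u}_r&\le Ch\norm u_{r+2}\qquad(j\ge1).\label{eq:sens}
\end{align}
When $r=0$, \eqref{eq:smooth} holds for bounded measurable $u$.
\end{lemma}

\begin{proof}
Differentiate \eqref{eq:Pkernel}. Each derivative on $u$ beyond the $r$th can be moved onto the kernel at the cost of a factor $\eps^{-1}$. This proves \eqref{eq:smooth}. For \eqref{eq:sens}, use
\[
 e^{\eps z\cdot B}u(x+\eps z)=u(x)+\eps z\cdot\nabla u(x)+O\big(h|z|^2e^{C|z|}\norm u_{r+2}\big)
 \quad\text{in }C_b^r .
\]
For $j\ge1$ we have $\int D_a^j\den\dd z=0$. Since $\den_0$ is centered, $\int zD_a^j\den\dd z$ is $O(\eps)$ with all its derivatives.
\end{proof}

Extend $U$ to a $C_b^\infty$ function on $\R\times\R^d$. Two applications of Dynkin's formula give
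\begin{equation}\label{eq:consistency}
 \cH_h:=\frac{P^a_{t,h}U(t+h)-U(t)}h+\ell^h=\cH+(\ell^h-\ell)+h\,\Rem_h,
\end{equation}
where
\[
 \Rem_h=\int_0^1(1-\theta)P^a_{t,\theta h}\big[((\partial_t+L^a)^2U)(t+\theta h)\big]\dd\theta .
\]
By \eqref{eq:Pkernel}, the family $\Rem_h$ is bounded in $\sL$. Hence $\cH_h=\cH+O(h)$ with all derivatives. Dynkin's formula also gives $P^a_{t,h}v=v+O(h|v|)$, with all derivatives, for constant $v\in E$.

\subsection{The one-step equilibrium map}

A bounded measurable perturbation $e:\R^d\to E$ of the continuation is measured by
\[
 [e]:=\sup_{t,a}\Big(\norm{P_{t,h}^ae}_0+\frac1h\sum_{j=1}^3\norm{D_a^jP^a_{t,h}e}_0\Big).
\]
By \eqref{eq:smooth} and \eqref{eq:sens},
\begin{equation}\label{eq:bracket}
 [e]\le C\min\{\norm e_2,\ h^{-1}\norm e_0\}.
\end{equation}

\begin{proposition}[One backward step]\label{prop:step}
There is $\eta_0>0$ such that, for small $h$ and $[e]\le\eta_0$, the stage game at $(t_i,x)$ with continuation $\bar U_{i+1}+e$ has a unique Nash equilibrium $a_i[e](x)$. It is smooth in $x$ and satisfies
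\begin{equation}\label{eq:action}
 \norm{a_i[e]-\ha(t_i)}_0\le C(h+[e]).
\end{equation}
The new perturbation $\cT_i(e):=\Phi_i(\cdot,a_i[e];\bar U_{i+1}+e)-\bar U_i$ has the form
\[
 \cT_i(e)=r_i+\cA_ie+\cN_i(e).
\]
Here $\norm{r_i}_4\le Ch^2$, the map $\cA_i$ is linear, $\cN_i(0)=0$, and
\begin{align}
 \norm{\cN_i(e)-\cN_i(e')}_0&\le Ch([e]+[e'])[e-e']&&\text{if }[e],[e']\le\eta_0,\label{eq:N0}\\
 \norm{\cN_i(e)}_2&\le Ch\norm e_4^2&&\text{if }\norm e_4\le1/C.\label{eq:N2}
\end{align}
\end{proposition}

\begin{proof}
Write $P^a=P^a_{t_i,h}$. By \eqref{eq:consistency},
\begin{equation}\label{eq:Phi}
 \Phi_i(x,a;\bar U_{i+1}+e)=\bar U_i(x)+h\cH_h(t_i,x,a)+P^ae(x).
\end{equation}
This lies within $\eta/2$ of $\bar U_i(x)$ if $h+[e]$ is small. The own-action gradients of the stage payoffs, divided by $h$, form the vector
\begin{equation}\label{eq:Gamma}
 \Gamma_i[e](x,a)=\Big(D_uG^k(t_i,x,\Phi_i)\big(D_{a_k}\cH_h+h^{-1}D_{a_k}P^ae\big)\Big)_{k=1}^n .
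\end{equation}
This vector and its $a$-derivative differ from $\Gamma$ and $D_a\Gamma$ by $O(h+[e])$. So $-\Gamma_i[e]$ is strongly monotone on $A$ with constant $\lambda_H/2$. In particular, each payoff is concave in the player's own action, and the Nash equilibria are the solutions of
\[
 \Gamma_i[e](x,a)\cdot(a'-a)\le0\qquad\text{for all }a'\in A .
\]
A solution exists by Brouwer's theorem, applied to the projection of $a+\Gamma_i[e](x,a)$ onto $A$. It is unique by strong monotonicity. Testing with $a'=\ha$ gives $\frac12\lambda_H|a-\ha|\le|\Gamma_i[e](x,\ha)|$, which proves \eqref{eq:action}. For small $\eta_0$ and $h$ the solution is therefore interior. It solves $\Gamma_i[e]=0$, and the implicit-function theorem applies.

We have $\Gamma_i[0]=\Gamma+O(h)$ with all derivatives. Thus $a_i[0]=\ha(t_i)+O(h)$ in every $C_b^r$. By (R2), $r_i:=h\cH_h(t_i,\cdot,a_i[0])$ is then $O(h^2)$ in every $C_b^r$.

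Next, write $\cT_i(e)=P^{a_i[0]}e+hZ(e)$, where
\[
 Z(e)=\cH_h(t_i,\cdot,a_i[e])+h^{-1}\big(P^{a_i[e]}-P^{a_i[0]}\big)e .
\]
State-dependent actions are substituted after applying $P^a$. Differentiating $\Gamma_i[e]=0$ in directions $v,v'$ gives $|Da_i[e]v|\le C[v]$ and $|D^2a_i[e](v,v')|\le C[v][v']$. Hence $|D^2Z(e)(v,v')|\le C[v][v']$. This proves \eqref{eq:N0} for
\[
 \cN_i(e):=h\big(Z(e)-Z(0)-DZ(0)e\big).
\]

Finally, let $\norm v_4=1$. By \eqref{eq:sens}, every derivative of $\Gamma_i[\tau v]$ in $(\tau,a)$ is bounded in $C_b^2$ for small $|\tau|$. The same holds for all $a$-derivatives of $h^{-1}D_aP^av$. Implicit differentiation then bounds $\norm{\partial_\tau^2Z(\tau v)}_2$, and Taylor's formula gives \eqref{eq:N2}.
\end{proof}

\subsection{The frozen symbol}

Let $\sK$ be the space of smooth $\mathcal L(E)$-valued kernels $K(\omega;z)$ for which all the seminorms
\[
 \sup_{\omega,z}\,(1+|z|)^q\norm{\partial_{\omega,z}^\beta K(\omega;z)}
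\]
are finite. The parameter $\omega$ is $(t,x)$, or $x$ alone when the date is fixed. For $\xi\ne0$ and $a=\ha(\omega)$, put
\[
 s=\tfrac12\xi^\top c\,\xi,\qquad \bN=-\bR\bM^{-1}\bL\bw,\qquad
 \bE(\omega,\xi)=e^{-s}(I+s\bN).
\]
The operator $s\bN$ is a quadratic form in $\xi$ with $C_b^\infty$ coefficients. Hence $\bE=\int K(\omega;z)e^{\mathrm i\xi\cdot z}\dd z$ for a kernel $K\in\sK$ that is even in $z$ and has integral $I$.

\begin{lemma}[Kernel of the linearization]\label{lem:kernel}
We have $\cA_ie(x)=\int K_i(x;z)e(x+\eps z)\dd z$, where
\begin{equation}\label{eq:moments}
 K_i-K(t_i,\cdot)=O(\eps)\ \text{in }\sK,\qquad
 \int K_i\dd z=I+O(h),\qquad \int zK_i\dd z=O(\eps).
\end{equation}
The last two estimates hold in every $C_b^r$.
\end{lemma}

\begin{proof}
Differentiating \eqref{eq:Phi} and \eqref{eq:Gamma} at $e=0$ gives, with $a=a_i[0](x)$,
\[
 \cA_ie=P^ae+\bR_h\bM_h^{-1}\Big(\bw_h^kD_{a_k}P^ae+hD_u^2G^k[D_{a_k}\cH_h,P^ae]\Big)_{k=1}^n .
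\]
The coefficients $\bR_h=D_a\cH_h$, $\bM_h=-D_a\Gamma_i[0]$ and $\bw_h^k=D_uG^k(t_i,x,\Phi_i)$ equal $\bR$, $\bM$ and $\bw^k$ up to $O(h)$ in every $C_b^r$. By Lemma~\ref{lem:density}, the kernel is therefore
\[
 \den_0I+\bR\bM^{-1}(D_{a_k}\den_0\,\bw^k)_k+O(\eps),
\]
evaluated at $a=\ha$. The Fourier transforms of $\den_0$ and $D_{a_k}\den_0$ are $e^{-s}$ and $-se^{-s}D_{a_k}\log(\xi^\top c\,\xi)$. So the leading term is $K$, which proves the first estimate. The third follows because $K$ is even. For the second, apply $\cA_i$ to a constant $v$ and use $P^av=v+O(h|v|)$.
\end{proof}

\section{Growth of the linearized recursion}\label{sec:growth}

We now estimate the products $\cE_{i,j}=\cA_i\cdots\cA_{j-1}$, with $\cE_{j,j}=I$. They stay bounded on the whole horizon if $\varrho_*<1$. If $\varrho_*>1$, they exceed any given power of $1/h$ within $O(\log(1/h))$ steps.

\subsection{Frozen powers and a parametrix}

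Set $\sr(\omega,0)=1$ and, for $\xi\ne0$,
\[
 \sr(\omega,\xi)=e^{-s}\max\big\{|1+s\mu|:\mu\in\{0\}\cup\spec\bF(\omega,\xi)\big\}.
\]
Let $\sr_*=\sup\sr\in[1,\infty)$. By \eqref{eq:index} and the homogeneity of $\bF$, we have $\sr\le e^{-(1-\varrho_*)s}$, and $\sr_*>1$ if and only if $\varrho_*>1$. Let $K^{*\nu}$ denote the $\nu$-fold convolution of $K$ in $z$, for $\nu\ge1$.

\begin{lemma}[Frozen powers]\label{lem:frozen}
We have $\sup_\omega\int\norm{K^{*\nu}(\omega;z)}\dd z\le C\nu^C\sr_*^\nu$. If $\varrho_*<1$, the kernels $\nu^{d/2}K^{*\nu}(\omega;\sqrt\nu\,z)$ form a bounded subset of $\sK$.
\end{lemma}

\begin{proof}
Let $\mu_1,\dots,\mu_n$ be the eigenvalues of $\bF$, let $\mu_0=0$, and put $\mathbf V=-\bR\bM^{-1}\bL$. Then $\bN=\mathbf V\bw$ and $\bF=\bw\mathbf V$. The Cayley--Hamilton theorem gives
\[
 \prod_{p=0}^n(\bN-\mu_p)=\mathbf V\prod_{p=1}^n(\bF-\mu_p)\,\bw=0 .
\]
So every polynomial $\varphi$ satisfies Newton's formula
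\[
 \varphi(\bN)=\sum_{p=0}^n\varphi[\mu_0,\dots,\mu_p]\prod_{q<p}(\bN-\mu_q).
\]
By the Hermite--Genocchi formula, the $p$th divided difference is bounded by the maximum of $|\varphi^{(p)}|$ on the convex hull of the nodes. Take $\varphi(\mu)=(1+s\mu/\nu)^l$ with $0\le l\le\nu$. The function $|1+s\mu/\nu|$ is convex in $\mu$, and its maximum $\vartheta$ over the nodes is at least one. Hence
\begin{equation}\label{eq:power}
 \norm{(I+s\bN/\nu)^l}\le C(1+s)^n\vartheta^l .
\end{equation}

The rescaled kernel has Fourier transform $\bE_\nu=e^{-s}(I+s\bN/\nu)^\nu$. Differentiate the $\nu$-fold product a fixed number of times in $(\omega,\xi)$. There are $O(\nu^q)$ terms in which exactly $q$ factors are differentiated, and each such factor is $O((1+|\xi|^2)/\nu)$. The other factors form at most $q+1$ blocks, to which \eqref{eq:power} applies. Since $e^{-s}\vartheta^\nu=\sr(\omega,\xi/\sqrt\nu)^\nu$, we obtain
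\[
 \norm{\partial^\beta_{\omega,\xi}\bE_\nu}\le C_\beta(1+|\xi|)^{C_\beta}\,\sr(\omega,\xi/\sqrt\nu)^\nu .
\]
If $\varrho_*<1$, the last factor is at most $e^{-(1-\varrho_*)s}$, and Fourier inversion proves the second claim. In general, that factor is at most $\sr_*^\nu$ everywhere and at most $e^{-s/2}$ for $|\xi|\ge C\sqrt\nu$. The $\xi$-derivatives through order $d+1$ then have $L^1$ norm at most $C\nu^C\sr_*^\nu$, which proves the first claim.
\end{proof}

Define $\Pi_{j,j}=I$ and, for $i<j$,
\[
 \Pi_{i,j}u(x)=\int K^{*(j-i)}(t_i,x;z)u(x+\eps z)\dd z,\qquad
 \Delta_{i,j}=\cA_i\Pi_{i+1,j}-\Pi_{i,j}.
\]
Telescoping gives
\begin{equation}\label{eq:telescope}
 \cE_{i,j}=\Pi_{i,j}+\sum_{l=i}^{j-1}\cE_{i,l}\Delta_{l,j}.
\end{equation}
We also write $\norm\cdot_r$ for operator norms on $C_b^r$, and for $r=0$ on bounded measurable functions.

\begin{lemma}[Defect of the parametrix]\label{lem:defect}
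If $\varrho_*<1$, then $\norm{\Pi_{i,j}}_r\le C_r$ and $\norm{\Delta_{i,j}}_r\le C_rh(t_j-t_i)^{-1/2}$ for every $r$. For any value of $\varrho_*$ and any fixed $\nu$, we have $\norm{\Delta_{i,j}}_0\le C_\nu\eps$ whenever $j-i\le\nu$.
\end{lemma}

The proof is in Appendix~\ref{app:defect}.

\subsection{Stability below the threshold}

\begin{proposition}[Uniform stability]\label{prop:stable}
If $\varrho_*<1$, then $\norm{\cE_{i,j}}_r\le C_r$ for every $r\ge0$, all $0\le i\le j\le N$ and all small $h$.
\end{proposition}

\begin{proof}
Fix $i$ and put $Y=\max_{j\ge i}e^{-\tau(t_j-t_i)}\norm{\cE_{i,j}}_r$, where $\tau>0$. By \eqref{eq:telescope} and Lemma~\ref{lem:defect},
\[
 Y\le C+CY\sum_{l\ge1}h(lh)^{-1/2}e^{-\tau lh}\le C+CY\sqrt{\pi/\tau}.
\]
Choose $\tau$ so that the last coefficient of $Y$ is at most $1/2$.
\end{proof}

\subsection{Growth above the threshold}

\begin{proposition}[Matching growth bounds]\label{prop:growth}
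Suppose $\varrho_*>1$.
\begin{enumerate}[label=\textup{(\roman*)}]
\item For each $\Theta>\sr_*$ there is $C_\Theta$ such that $\norm{\cE_{i,j}}_0\le C_\Theta\Theta^{j-i}$ for all $i\le j$ and all small $h$.
\item Let $1<\lambda<\sr_*$ and $q\ge1$. For all small $h$ there are integers $1\le\nu\le j<N$ with $\nu\le h^{-1/2}$, and a function $y\in C_b^0(\R^d;E)$ with $\norm y_0\le1$, such that
\[
 \norm{\cE_{j-\nu,j}y}_0\ge h^{-q}\lambda^\nu .
\]
\end{enumerate}
\end{proposition}

\begin{proof}
(i) By Lemma~\ref{lem:frozen}, there is a fixed $\nu$ with $\norm{\Pi_{i,i+\nu}}_0\le\frac12\Theta^\nu$ for all $i$. Since $\norm{\cA_i}_0\le C$, formula \eqref{eq:telescope} and Lemma~\ref{lem:defect} give $\norm{\cE_{i,i+\nu}}_0\le\Theta^\nu$ for small $h$. Now split any product into blocks of length $\nu$ and a shorter remainder.

(ii) Fix $\lambda_1\in(\lambda,\sr_*)$. Put $L=(q+1)/\log(\lambda_1/\lambda)$ and $\nu=\lceil L\log(1/h)\rceil$. Every nonzero eigenvalue of $\bF=\bw\mathbf V$ is an eigenvalue of $\bN=\mathbf V\bw$ on the complexification of $E$. So we can choose $\Theta>\sr_*$, a point $(t_*,x_*,\xi_*)$, and an eigenvalue $\zeta$ of $\bE(t_*,x_*,\xi_*)$ with unit eigenvector $v$, such that
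\[
 \lambda_1\le|\zeta|\le\sr_*,\qquad L\log(\Theta/|\zeta|)\le\tfrac18 .
\]
Choose $j$ with $\nu\le j<N$ and $|t_j-t_*|\le\nu h$. For $\chi\in C_c^\infty(\R^d)$ with $\chi(0)=1$, let
\[
 Y(x)=\chi\big(h^{-1/4}(x-x_*)\big)\,e^{\mathrm i\xi_*\cdot x/\eps}\,v .
\]
A shift by $\eps z$ changes the cutoff by $O(h^{1/4}|z|)$. Lemma~\ref{lem:kernel} therefore gives $\cA_iY=\bE(t_i,x,\xi_*)Y+O(h^{1/4})$. For $j-\nu\le i<j$ and $x$ in the support of $Y$, the point $(t_i,x)$ is within $O(h^{1/4})$ of $(t_*,x_*)$. Thus $\norm{\cA_iY-\zeta Y}_0\le Ch^{1/4}$ for these $i$. By telescoping and (i),
\[
 \norm{\cE_{j-\nu,j}Y-\zeta^\nu Y}_0\le C\nu h^{1/4}\Theta^\nu\le C\nu h^{1/8}|\zeta|^\nu .
\]
For small $h$ it follows that $\norm{\cE_{j-\nu,j}Y}_0\ge\frac12|\zeta|^\nu\ge\frac12h^{-q-1}\lambda^\nu$. The operators are real, so a fixed multiple of the real or the imaginary part of $Y$ has the required properties.
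\end{proof}

\section{Proof of the convergence theorem}

In the supremum norm, the nonlinear estimate \eqref{eq:N0} loses powers of $h$ through \eqref{eq:bracket}. Two correctors make the remaining error small enough to absorb this loss.

\begin{proof}[Proof of Theorem~\ref{thm:conv}]
\emph{Step 1: correctors.}
Set $v_N=v_N'=0$ and
\[
 v_i=\cA_iv_{i+1}+r_i,\qquad v_i'=\cA_iv'_{i+1}+\cN_i(v_{i+1}).
\]
Propositions~\ref{prop:step} and~\ref{prop:stable} give $\norm{v_i}_4\le Ch$. Then \eqref{eq:N2} gives $\norm{\cN_i(v_{i+1})}_2\le Ch^3$, and hence $\norm{v'_i}_2\le Ch^2$.

\smallskip\noindent\emph{Step 2: backward construction.}
Put $e_j=U_j^h-\bar U_j$ and $y_j=e_j-v_j-v_j'$ wherever these are defined, so that $y_N=0$. Suppose that backward induction has a unique solution at all dates after $i$, and that $\norm{y_j}_0\le h^2$ for $j>i$. By \eqref{eq:bracket},
\[
 [e_j]+[v_j]\le Ch,\qquad [e_j-v_j]\le C\big(h^2+h^{-1}\norm{y_j}_0\big)\qquad(j>i).
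\]
Proposition~\ref{prop:step} then gives a unique stage equilibrium at date $i$. For $i\le l<N$,
\[
 y_l=\cA_ly_{l+1}+\cN_l(e_{l+1})-\cN_l(v_{l+1}).
\]
By \eqref{eq:N0}, the nonlinear difference has norm at most $Ch^4+Ch\norm{y_{l+1}}_0$. Proposition~\ref{prop:stable} yields
\[
 \norm{y_l}_0\le Ch^3+Ch\sum_{j>l}\norm{y_j}_0\qquad(i\le l<N).
\]
Gronwall's lemma gives $\norm{y_i}_0\le C_*h^3$, with $C_*$ independent of $i$ and $h$. For $h\le1/C_*$ this closes the induction. The grid equilibrium therefore exists and is unique, and \eqref{eq:action} gives the policy estimate.

\smallskip\noindent\emph{Step 3: derivatives of the continuation error.}
Apply \eqref{eq:smooth} to the three terms of $e_{i+1}=v_{i+1}+v'_{i+1}+y_{i+1}$, with $r=4,2,0$ respectively. This gives $\norm{D_a^jP^ae_{i+1}}_4\le C_jh$ for every $j\ge0$. By \eqref{eq:Gamma}, $\Gamma_i[e_{i+1}]$ and all its action derivatives are bounded in $C_b^4$. Implicit differentiation gives $\norm{\alpha_i^h}_4\le C$. Substituting $a=\alpha_i^h(x)$ in \eqref{eq:Phi}, we obtain $\norm{e_i}_4\le Ch$. The payoff estimate follows from (R1).
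\end{proof}

\section{Proof of the divergence theorem}\label{sec:div}

We first adjust the reward so that the continuous equilibrium solves the grid game exactly. A much smaller second adjustment then excites an unstable mode.

\begin{proof}[Proof of Theorem~\ref{thm:div}]
\emph{Step 1: an exact fit.}
The family $\ell_\circ^h=\ell-h\Rem_h$ is admissible, and for it \eqref{eq:consistency} reads $\cH_h=\cH$. By (R2), \eqref{eq:Phi} and \eqref{eq:Gamma}, we have $a_i[0]=\ha(t_i)$ and $r_i=0$. The maps $\cT_i$, $\cA_i$ and $\cN_i$ below refer to this family.

\smallskip\noindent\emph{Step 2: a growing linear solution.}
Fix $\lambda$ and $\Theta$ with $1<\lambda<\sr_*<\Theta<\lambda^2$. Given $q\ge1$, take $j,\nu,y$ from Proposition~\ref{prop:growth}(ii). Let $J$ maximize $\lambda^{-l}\norm{\cE_{j-l,j}y}_0$ over $0\le l\le\nu$. Then $\norm{\cE_{j-J,j}y}_0\ge h^{-q}$, so $J\to\infty$ as $h\to0$ by Proposition~\ref{prop:growth}(i). For $\beta\in(0,1)$, put
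\[
 y_l=\beta h\,\frac{\cE_{j-l,j}y}{\norm{\cE_{j-J,j}y}_0}\qquad(0\le l\le J).
\]
The choice of $J$ gives
\begin{equation}\label{eq:linearseed}
 \norm{y_0}_0\le h^{q+1},\qquad \norm{y_l}_0\le\beta h\lambda^{l-J},\qquad \norm{y_J}_0=\beta h .
\end{equation}

\smallskip\noindent\emph{Step 3: inserting the perturbation in the reward.}
Take $\chi\in C_c^\infty(-1,1)$ with $\chi(0)=1$, and set
\[
 \ell^h=\ell_\circ^h+\psi^h,\qquad
 \psi^h(t,x,a)=h^{-1}\chi\Big(\frac{t-t_{j-1}}h\Big)P^a_{t_{j-1},h}y_0(x).
\]
By \eqref{eq:smooth}, the derivatives of $\psi^h$ of order $r$ are bounded by $C_rh^{q-r}$, with $C_r$ independent of $q$. The function $\psi^h$ vanishes at every grid time except $t_{j-1}$. Backward induction for $\ell^h$ therefore gives $\alpha_i^h=\ha(t_i)$ and $U_i^h=\bar U_i$ for $i\ge j$.

At date $j-1$, the map $\Phi_{j-1}$ coincides with that for the reward $\ell_\circ^h$ and the continuation $\bar U_j+y_0$. As long as Proposition~\ref{prop:step} applies, the unique solution thus satisfies $U^h_{j-l}=\bar U_{j-l}+e^{(l)}$ for $l\ge1$, where
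\[
 e^{(0)}=y_0,\qquad e^{(l)}=\cT_{j-l}(e^{(l-1)}).
\]

\smallskip\noindent\emph{Step 4: nonlinear growth.}
We claim that $\norm{e^{(l)}}_0\le2\beta h\lambda^{l-J}$ for $l\le J$ if $\beta$ is small. Assume this for all $p<l$. Then $[e^{(p)}]\le C\beta\le\eta_0$, so $e^{(l)}$ is defined. By \eqref{eq:bracket} and \eqref{eq:N0}, we have $\norm{\cN_i(e^{(p)})}_0\le Ch^{-1}\norm{e^{(p)}}_0^2$. Since $\Theta<\lambda^2$, variation of constants gives
\[
 \norm{e^{(l)}-y_l}_0\le C\beta^2h\sum_{p<l}\Theta^{l-1-p}\lambda^{2(p-J)}\le C'\beta^2h\lambda^{2(l-J)} .
\]
The constant $C'$ does not depend on $q$. Fix $\beta$ with $C'\beta\le1/2$. The claim now follows from \eqref{eq:linearseed}, and we also obtain $\norm{e^{(J)}}_0\ge\beta h/2$.

\smallskip\noindent\emph{Step 5: the policy moves by a fixed amount.}
By \eqref{eq:Pkernel}, $|P^ae(x)|\le(1+C\eps)\norm e_0$. Since $\cH$ vanishes at $\ha$, formula \eqref{eq:Phi} gives
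\[
 \norm{e^{(l)}}_0\le(1+C\eps)\norm{e^{(l-1)}}_0+Ch\,d_l,\qquad
 d_l:=\norm{\alpha^h_{j-l}-\ha(t_{j-l})}_0 .
\]
Fix $\nu_0$ with $\lambda^{\nu_0}\ge16$. For small $h$ we have $J\ge\nu_0$ and $(1+C\eps)^{\nu_0}\le2$. Iterating over the last $\nu_0$ steps yields
\[
 \tfrac12\beta h\le4\beta h\lambda^{-\nu_0}+2C\nu_0h\max_{1\le l\le J}d_l .
\]
Hence $d_l\ge2\delta:=\beta/(8C\nu_0)$ for some $l\le J$. Now $lh\le\sqrt h$, $\alpha_j^h=\ha(t_j)$, and $\ha$ is Lipschitz in time. So the game oscillates by more than $\delta$ once $h$ is below a threshold depending on $q$.

The number $\delta$ is independent of $q$. Letting $q=q(h)\to\infty$ sufficiently slowly makes $(\ell^h)$ admissible. This proves (i).

\smallskip\noindent\emph{Step 6: generic rewards.}
For positive integers $p$ and $N_0$, consider the rewards in $\sL$ whose $N$-step game oscillates by more than $1/p$ for some $N\ge N_0$. Let $\mathscr O_{p,N_0}$ be the interior of this set. The boundary of an open set is closed and nowhere dense. By Baire's theorem,
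\[
 \mathscr G:=\sL\setminus\bigcup_{p,N_0}\partial\mathscr O_{p,N_0}
\]
is a dense $G_\delta$ set.

Let $\ell\in\mathscr G$ have a regular equilibrium with $\varrho_*>1$. Take $\delta$ and $\ell^h$ from (i), and choose $p>1/\delta$. Fix a small $h$. The finitely many stage games used in Steps 3--5 are strongly monotone uniformly in $x$, and the vectors \eqref{eq:Phi} stay within $\eta/2$ of $U$. A small change of the reward in $C_b^2$, or of the continuation in the supremum norm, changes their payoffs only slightly in $C^2(A)$, uniformly in $x$.

As in the proof of Proposition~\ref{prop:step}, each stage equilibrium then remains unique and changes only slightly. By backward induction, the oscillation persists for all rewards near $\ell^h$. Hence $\ell^h\in\mathscr O_{p,N_0}$ for each $N_0$ and all small $h$. Since $\ell^h\to\ell$ in $\sL$ and $\ell\notin\partial\mathscr O_{p,N_0}$, we conclude that $\ell\in\mathscr O_{p,N_0}$ for every $N_0$. This proves (ii).
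\end{proof}

\section{Proof of persistent oscillation}\label{sec:tug}

In the game \eqref{eq:tug}, the players pull the volatility in opposite directions, and their efforts cancel in equilibrium. Backward induction then reduces exactly to a scalar recursion. An almost decreasing energy controls this recursion after the instability has saturated.

\begin{proof}[Proof of Theorem~\ref{thm:tug}]
\emph{Step 1: the continuous equilibrium.}
For $U=(f,-f)$ we have $\cH=(g^1,g^2)$ and $\Gamma_k=-\frac14a_k-\kappa^2(a_1+a_2)$. So $(U,0)$ is a regular equilibrium. With $\mathbf 1=(1,1)^\top$,
\[
 \bL=\tfrac14I,\qquad \bM=\tfrac14I+\kappa^2\mathbf 1\mathbf 1^\top,\qquad
 \bF=\kappa\begin{pmatrix}0&1\\1&0\end{pmatrix}(4\bM)^{-1}.
\]
The matrix $\bF$ is symmetric, with eigenvalues $-\kappa$ and $\kappa/(1+8\kappa^2)<1$. The equilibrium is therefore parabolic. Part (ii) follows from \eqref{eq:kappa} and Theorem~\ref{thm:conv}.

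Let $(U+e,\alpha)$ be another regular equilibrium. Condition (R2) gives $\alpha=(4\bM)^{-1}e_{xx}$ and
\[
 e_t+(I-\bF)e_{xx}=O(|e_{xx}|^2),\qquad e(T)=0 .
\]
If $e(t_0)=0$, then $e_{xx}$ is uniformly small for $t$ near $t_0$. Multiply by $e_{xx}\operatorname{sech}x$ and integrate by parts. Since $I-\bF$ is positive definite and $|e_t|\le C|e_{xx}|$, Young's inequality gives
\[
 -\frac{\mathrm d}{\mathrm dt}\int|e_x|^2\operatorname{sech}x\dd x\le C\int|e_x|^2\operatorname{sech}x\dd x .
\]
Thus $e_x$, and then $e$, vanishes on an interval to the left of $t_0$. By continuation, $e=0$ on $[0,T]$.

\smallskip\noindent\emph{Step 2: the grid equilibrium.}
Let $S=-h\partial_x^2$ and $P=e^{-S}$. Let $\Psi$ be the even convex function with $\Psi(0)=0$ and $\Psi'(z)=\max\{-1,\min\{z,1\}\}$. We show by backward induction that the unique solution is $U_i^h=(u_i,-u_i)$ and $\alpha_i^h=(a_i^h,-a_i^h)$, where $u_N=f$ and
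\begin{equation}\label{eq:scalar}
 a_i^h=\Psi'(\partial_x^2Pu_{i+1}-f''),\qquad u_i=Pu_{i+1}+h(\kappa a_i^h-f'').
\end{equation}
Assume this at the later dates. Put $\Sigma=a_1+a_2$ and $Q(\Sigma)=\partial_x^2e^{-\gamma(a)S}u_{i+1}(x)-f''(x)$. The own-action gradients of the stage payoffs, divided by $h$, are
\[
 \widetilde\Gamma_1=\tfrac14(Q-a_1)-\kappa^2\Sigma,\qquad
 \widetilde\Gamma_2=\tfrac14(-Q-a_2)-\kappa^2\Sigma .
\]

For a standard normal variable $Z$, the operator $\partial_x^2e^{\tau\partial_x^2}$ has norm $\E|Z^2-1|/(2\tau)\le1/(2\tau)$ on bounded functions. Hence $\partial_x^4e^{\tau\partial_x^2}$ has norm at most $\tau^{-2}$. Iterating \eqref{eq:scalar}, and using $|a_l^h|\le1$ and $\gamma\ge\frac12$, we find for small $h$ that
\[
 |Q'|=\frac h4\big|\partial_x^4e^{-\gamma S}u_{i+1}\big|
 \le\frac h4\big(\norm f_4+T\norm f_6\big)+\frac\kappa4\sum_{l\ge0}\big(l+\tfrac12\big)^{-2}\le\frac{5\kappa}4 .
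\]
Consequently,
\[
 -v^\top D_a\widetilde\Gamma\,v=\tfrac14|v|^2+\kappa^2(v_1+v_2)^2-\tfrac14Q'(v_1+v_2)(v_1-v_2)\ge\tfrac15|v|^2 .
\]
As in Proposition~\ref{prop:step}, the stage game has exactly one Nash equilibrium, characterized by a variational inequality. At a profile $(\tau,-\tau)$ we have $\widetilde\Gamma_1=-\widetilde\Gamma_2=\frac14(Q(0)-\tau)$. So that inequality holds for $\tau=\Psi'(Q(0))$. Since $\gamma=1$ and $g^1=-g^2=\kappa\tau$ at this profile, \eqref{eq:scalar} follows. This completes the proof of (i).

\smallskip\noindent\emph{Step 3: an energy inequality.}
Put $z_j=\partial_x^2P(u_{N-j}-f)$. These functions are periodic with mean zero, and $z_0=0$. The functions $\phi_1=(P-I)f''$ and $\phi_0=h^{-1}(P-I)f-f''$ are uniformly $O(h)$. By \eqref{eq:scalar},
\begin{equation}\label{eq:z}
 a^h_{N-1-j}=\Psi'(z_j+\phi_1),\qquad
 z_{j+1}=Pz_j-SP\big(\kappa\Psi'(z_j+\phi_1)+\phi_0\big).
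\end{equation}
On mean-zero functions, define the self-adjoint operators $S_\pm=S^{-1}(e^S\pm I)$. They satisfy $S_+\ge\kappa_*$ and $S_-\ge1$. Each $z_j$ belongs to $SP(L^2)$ and hence to their domain. Define
\[
 \cW(z)=\tfrac12\langle S_+z,z\rangle-\kappa\langle\Psi(z),1\rangle .
\]
Let $d_j=z_{j+1}+z_j$. Applying $S^{-1}e^S$ to \eqref{eq:z} gives
\[
 \tfrac12S_+(z_{j+1}-z_j)+\tfrac12S_-d_j+\kappa\Psi'(z_j)=\text{constant}+O(h).
\]
Pair this identity with $d_j$, which has mean zero. Since $\Psi$ is even and convex, we have $\Psi(z_{j+1})=\Psi(z_j-d_j)\ge\Psi(z_j)-\Psi'(z_j)d_j$. It follows that
\begin{equation}\label{eq:energy}
 \cW(z_{j+1})-\cW(z_j)\le-\tfrac12\norm{d_j}_{L^2}^2+Ch\norm{d_j}_{L^2}
 \le-\tfrac14\norm{d_j}_{L^2}^2+Ch^2 .
\end{equation}
Moreover, $\Psi(z)\le z\Psi'(z)$ gives
\begin{equation}\label{eq:lower}
 \cW(z)\ge\frac{\kappa_*}2\norm z_{L^2}^2-\kappa\norm z_{L^2}\norm{\Psi'(z)}_{L^2}
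 \ge-\frac{\kappa^2}{2\kappa_*}\norm{\Psi'(z)}_{L^2}^2 .
\end{equation}
In particular, $\cW$ is bounded below, and summing \eqref{eq:energy} gives $\sum_j\norm{d_j}_{L^2}^2\le C$. Since $\Psi'$ is odd and $1$-Lipschitz, we obtain $\sum_i\norm{a_i^h+a_{i+1}^h}_{L^2}^2\le C$.

\smallskip\noindent\emph{Step 4: the energy becomes negative.}
Let $\kappa>\kappa_*$ and $\sm(s)=e^{-s}(1-\kappa s)$. For $s>0$ we have $\sm(s)<1$. The set $\{s>0:\sm(s)<-1\}$ is nonempty, open, bounded and contained in $(2/\kappa,\infty)$. Choose an interval $[s_1,s_2]$ in it and $\vartheta>1$ with $\vartheta^2<s_2/s_1$. Let $\xi_k=\lfloor\vartheta^k\rfloor$ for $k\ge k_0$, where $k_0$ is so large that these integers increase strictly. The function
\[
 f(x)=-\sum_{k\ge k_0}\xi_k^{-2}e^{-\xi_k}\cos(\xi_kx)
\]
is real-analytic. For every small $h$, some $h\xi_k^2$ lies in $[s_1,s_2]$.

Put $c_0=1/(2+2\kappa)$. Let $J$ be the first index with $\norm{z_J}_0\ge c_0$, and let $J=N$ if there is none. For $j<J$ we have $|z_j+\phi_1|\le1$, so \eqref{eq:z} is linear. Solving it gives, for $j\le J$,
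\begin{equation}\label{eq:modes}
 z_j=\sum_k\big(1-\sm(h\xi_k^2)^j\big)\,\mathsf b(h\xi_k^2)\,e^{-\xi_k}\cos(\xi_kx),
\end{equation}
where
\[
 \mathsf b(s)=e^{-s}\,\frac{\kappa s(1-e^{-s})+s-1+e^{-s}}{1-\sm(s)}\in\big(0,(\kappa+1)se^{-s}\big].
\]
The upper bound uses $1-\sm(s)\ge1-e^{-s}$ and $s-1+e^{-s}\le s(1-e^{-s})$.

Let $\sm_1=\min_{[s_1,s_2]}|\sm|>1$. A mode with $h\xi_k^2\in[s_1,s_2]$ has a coefficient of modulus at least $C^{-1}(\sm_1^j-1)e^{-\sqrt{s_2/h}}$. Hence $J\le C_1h^{-1/2}<N$ for a constant $C_1$ and small $h$. Since $\norm{SP}_0\le\frac12$, the recursion also gives
\[
 c_0\le\norm{z_J}_0\le(1+\kappa/2)c_0+Ch\le1 .
\]

Set $\delta_1=\sqrt{2/\kappa}/(2C_1)$ and $\mathcal I=\{s>0:\sm(s)\le-e^{\delta_1}\}$. Write $z_J=z'+z''$, where $z'$ collects the modes with $h\xi_k^2\in\mathcal I$. Each remaining mode satisfies $|\sm(h\xi_k^2)|^J\le e^{\xi_k/2}$. Indeed, this is clear if $|\sm|\le1$, and otherwise $\xi_k>\sqrt{2/(\kappa h)}\ge2\delta_1J$. By \eqref{eq:modes} and the bound on $\mathsf b$,
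\[
 \norm{z''}_0+\langle S_+z'',z''\rangle\le Ch\sum_k\xi_k^2e^{-\xi_k/2}\le Ch .
\]

The set $\mathcal I$ is compact in $(0,\infty)$, and the frequencies grow geometrically. So the number of modes in $z'$ is bounded independently of $h$. As $\norm{z'}_0\ge c_0/2$, we get $\norm{z'}_{L^2}\ge1/C$. On $\mathcal I$,
\[
 \kappa-\frac{e^s+1}s\ge(e^{\delta_1}-1)\frac{e^s}s\ge\delta_1 .
\]
Finally, $\Psi(z_J)=z_J^2/2$, and $z'$ and $z''$ have disjoint frequencies. For small $h$ we conclude that
\[
 \cW(z_J)=\tfrac12\langle(S_+-\kappa)z_J,z_J\rangle\le-\tfrac12\delta_1\norm{z'}_{L^2}^2+Ch\le-2c_2,
\]
where $c_2>0$ is independent of $h$.

\smallskip\noindent\emph{Step 5: persistence.}
By \eqref{eq:energy}, the energy can increase by at most $CNh^2=O(h)$ over the entire grid. Thus $\cW(z_j)\le-c_2$ for all $j\ge J$. Now \eqref{eq:lower} and \eqref{eq:z} give
\[
 \norm{a_{N-1-j}^h}_{L^2}\ge\frac{\sqrt{2\kappa_*c_2}}\kappa-Ch\qquad(J\le j<N).
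\]
Since $Jh\le C_1\sqrt h$, this is the first assertion of (iii). The second was proved in Step 3.

In the grid equilibrium $\gamma=1$, so $X=x+\sqrt2\,W$. For $T/4\le t\le T/2$, the density of $X_t$ modulo $2\pi$ is bounded below by a positive constant, uniformly in $x$. Summing over the grid times in this interval proves the last assertion.
\end{proof}

\appendix

\section{Proof of the density estimate}\label{app:density}

\begin{proof}[Proof of Lemma~\ref{lem:density}]
By Brownian scaling, the increment has the law of $Z_1$, where $Z_0=0$ and
\[
 \dd Z_s=\eps\,b(t+\eps^2s,x+\eps Z_s,a)\dd s+\sigma(t+\eps^2s,x+\eps Z_s,a)\dd W_s .
\]
This equation makes sense for $|\eps|\le1$, and $Z_1$ has density $\den_0$ when $\eps=0$. Its coefficients and their state derivatives are uniformly bounded. Their derivatives involving the parameter $\theta=(\eps,t,x,a)$ grow at most polynomially in the state. The diffusion matrix is at least $\lambda_cI$.

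We use the standard Malliavin estimates for such equations \cite{KS,Wa,Nu}. The variable $Z_1$ is smooth in $\theta$ with values in every Malliavin--Sobolev space, with uniformly bounded derivatives. The inverse of its Malliavin matrix has uniformly bounded moments of all orders. Integration by parts therefore gives a smooth density, each derivative of which has the form
\[
 \partial_{\theta,z}^\beta\den(\theta;z)=\E\big[\mathbf 1_{O_z}(Z_1)\,\Xi_{\beta,\theta}\big],\qquad
 \sup_\theta\E|\Xi_{\beta,\theta}|^2<\infty .
\]
Here $O_z$ may be any orthant with vertex $z$, and the choice affects only the sign of the weight. Choose the orthant pointing away from the origin, so that $|Z_1|\ge|z|$ on the event $\{Z_1\in O_z\}$. Boundedness of the coefficients gives $\mathbb P(|Z_1|\ge|z|)\le Ce^{-|z|^2/C}$. The Cauchy--Schwarz inequality completes the proof.
\end{proof}

\section{Proof of the parametrix estimate}\label{app:defect}

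\begin{proof}[Proof of Lemma~\ref{lem:defect}]
By Leibniz's rule, an operator $u\mapsto\int\widetilde K(x;z)u(x+\eps z)\dd z$ has norm on $C_b^r$ at most
\[
 C_r\sup_x\sum_{|\beta|\le r}\int\norm{\partial_x^\beta\widetilde K(x;z)}\dd z .
\]
All kernel estimates below are in this norm.

Suppose $\varrho_*<1$. By Lemma~\ref{lem:frozen}, for every multi-index $\beta$,
\begin{equation}\label{eq:shift}
 \partial_\omega^\beta K^{*\nu}=O(1),\qquad
 \partial_\omega^\beta K^{*\nu}(\omega;\cdot-y)-\partial_\omega^\beta K^{*\nu}(\omega;\cdot)=O(|y|\nu^{-1/2}).
\end{equation}
This bounds $\Pi_{i,j}$. For $j=i+1$, the defect has kernel $K_i-K(t_i,\cdot)=O(\eps)$, as required.

Now let $\nu=j-i-1\ge1$. The kernel of $\cA_i\Pi_{i+1,j}$ is
\[
 \int K_i(x;y)\,K^{*\nu}(t_i+h,x+\eps y;z-y)\dd y .
\]
Put $\omega=(t_i,x)$. By Taylor's formula and \eqref{eq:shift}, the second factor equals
\[
 K^{*\nu}(\omega;z-y)+\eps\,y\cdot D_xK^{*\nu}(\omega;z)+O\big((1+|y|^2)(h+\eps\nu^{-1/2})\big).
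\]
Up to $O(h+\eps\nu^{-1/2})$, the kernel of $\Delta_{i,j}$ is therefore
\[
 \int\big(K_i(x;y)-K(\omega;y)\big)K^{*\nu}(\omega;z-y)\dd y
 +\eps\sum_{p=1}^d\Big(\int y_pK_i(x;y)\dd y\Big)\partial_{x_p}K^{*\nu}(\omega;z).
\]
The second term is $O(h)$ by \eqref{eq:moments}. In the first term, replacing $z-y$ by $z$ costs $O(\eps\nu^{-1/2})$, by \eqref{eq:moments} and \eqref{eq:shift}. What remains is $O(h)$, because $\int(K_i-K)\dd y=O(h)$. Thus
\[
 \norm{\Delta_{i,j}}_r\le C(h+\eps\nu^{-1/2})\le Ch(t_j-t_i)^{-1/2}.
\]
For bounded $\nu$, the estimates \eqref{eq:shift} hold with no condition on $\varrho_*$, since $K^{*\nu}\in\sK$. The same computation then proves the last assertion.
\end{proof}

\section*{Declaration of AI use}
This manuscript, including its proofs, was produced by an AI system (Claude, Anthropic).

\end{document}
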